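# Single-Scenario Facet Preservation Is $\Pi_2^p$-Complete, Even for Stochastic Knapsack Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Karagoz, Mildebrath and Schaefer give sufficient conditions under which every single-scenario facet of a stochastic mixed-integer program remains a facet of its full-dimensional extensive form. We prove limits on how far such conditions can be extended. Deciding this property is $\Pi_2^p$-complete, even for a 0-1 stochastic knapsack problem with two scenarios and one recourse variable per scenario. Thus, unless the polynomial hierarchy collapses, no polynomial-time test characterizes it, even with an oracle for mixed-integer programming. The problem remains $\Pi_2^p$-complete for totally unimodular recourse with one continuous variable, and for complete recourse with two rows and two integer variables. In contrast, complete recourse alone suffices if the recourse is continuous, has one row, or has one variable. Finally, when the data depend polynomially on one integer-valued random variable, preservation under all finitely supported distributions is undecidable.

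**Keywords** stochastic programming · facet-defining inequalities · knapsack polytope · computational complexity

## 1 Introduction

A two-stage stochastic mixed-integer program (SMIP) fixes a first-stage decision, observes one of finitely many scenarios, and then chooses a recourse action. Placing all scenarios in one mixed-integer program gives the *extensive form*. Much more is usually known about the polyhedron of a single scenario than about that of the extensive form. It is therefore useful to know when the facets of the former carry over to the latter.

Mildebrath et al. [11] study this question for the stochastic single-node flow polytope. Karagoz et al. [8] take it up for general SMIPs, and call the extensive form *single-scenario facet preserving (SSF-preserving)* if all single-scenario facets carry over. They prove that simple and slack recourse guarantee this property. For complete recourse, and for relatively complete continuous recourse, they obtain it under additional strict inequalities on the data. They also show that totally unimodular (TU) recourse is not enough. We ask whether these sufficient conditions can be extended to a usable characterization.

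Earlier complexity results on facets concern one inequality at a time. Papadimitriou and Yannakakis [13] introduce the class $D^p$ and show that recognizing a facet of the clique polytope is complete for it. Papadimitriou and Wolfe [12] prove the same for the traveling salesman polytope. Hartvigsen and Zemel [5] and Chen and Dai [3] study the complexity of lifted knapsack inequalities. The closest result to ours is due to Chen and Zhu [2], who prove that recognizing a knapsack facet is $D^p$-complete.

Two calls to an NP oracle decide any problem in $D^p$. We show that preservation of *all* facets is harder, unless the polynomial hierarchy collapses. We know of no earlier complexity result for this property. The difficulty is that a reduction must control every facet of a polytope over which optimization is NP-hard, since one unintended lost facet changes the answer. We prove the following.

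1. SSF preservation is $\Pi_2^p$-complete, even for two-scenario stochastic knapsack problems with one recourse item of weight 2 (Theorem 1).
2. Under complete recourse, it is $\Pi_2^p$-complete with two recourse rows and two integer recourse variables. It always holds, given full dimension, with one row, one variable, or no integer recourse variables (Section 3.1).
3. It is $\Pi_2^p$-complete for stochastic stable set problems with TU recourse and one continuous recourse variable (Theorem 2).
4. For complete integer recourse with data polynomial in one integer parameter, preservation for all finite scenario sets is undecidable (Theorem 3).

## 2 The Complexity of Preserving Single-Scenario Facets

We follow the notation of [8]. We identify a 0-1 vector with its support and write $c(Z)=\sum_{i\in Z}c_i$. A set is *full-dimensional* if its affine hull is the whole space. Proofs omitted from the main text appear in the Appendix.

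For a finite scenario set $\Omega$ and rational data, let

$$
\begin{aligned}
X&=\{x\in\mathbb R_+^{n_1-l_1}\times\mathbb Z_+^{l_1}\mid Ax\ge b\},\\
Y(x,\omega)&=\{y\in\mathbb R_+^{n_2-l_2}\times\mathbb Z_+^{l_2}\mid T^\omega x+W^\omega y\ge h^\omega\},\\
S&=\{(x,(y^\omega)_{\omega\in\Omega})\mid x\in X,\ y^\omega\in Y(x,\omega)\ \forall\omega\in\Omega\},
\end{aligned}\tag{1}
$$

where $W^\omega$ has $m_2$ rows. Let $S^\omega=\{(x,y)\mid x\in X,\ y\in Y(x,\omega)\}$, $P=\operatorname{conv}(S)$ and $P^\omega=\operatorname{conv}(S^\omega)$. As in [8], we consider only instances in which $P$ is full-dimensional.

**Definition 1** The recourse is *complete* if $Y(x,\omega)\neq\varnothing$ for all $x\in\mathbb R^{n_1}$ and $\omega\in\Omega$, and *relatively complete* if this holds for $x\in X$. It is *TU* if it is relatively complete, only $h^\omega$ depends on $\omega$, and the recourse matrix is totally unimodular.

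**Definition 2** ([8]) A facet of $P^\omega$ is *preserved* if its inequality also defines a facet of $P$. The polyhedron $P$ is *SSF-preserving* if all facets of all $P^\omega$ are preserved.

**Proposition 1** *Deciding whether $P$ is SSF-preserving is in $\Pi_2^p$.*

The dimension count in the next lemma also underlies the sufficient conditions in [8].

**Lemma 1** *Assume relatively complete recourse. Let $F$ be a facet of $P^\omega$, and let $X_F$ be the set of first-stage parts of the points of $F\cap S^\omega$.*

1. *If, for some $x\in X_F$, all sets $Y(x,k)$ with $k\ne\omega$ are full-dimensional, then $F$ is preserved.*
2. *If, for some $k\neq\omega$, one hyperplane contains $Y(x,k)$ for all $x\in X_F$, then $F$ is not preserved.*

*Proof* The corresponding face of $P$ projects onto $F$. In the first case one fiber of this projection has dimension $(|\Omega|-1)n_2$, so the face has dimension $n_1+|\Omega|n_2-1$. In the second case the face satisfies two independent equations. □

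By the same count, under relatively complete recourse, $P$ is full-dimensional if $X$ is and some $x\in X$ has all its recourse sets full-dimensional. This holds in every construction below.

*Remark 1* We do not use Theorem 1 of [8], because its sufficiency direction fails as stated. See Example 1 in the Appendix.

**Lemma 2** *Let $\Omega=\{1,2\}$, let $X$ and $Y$ be full-dimensional, and let $\varnothing\ne U\subseteq X$. Suppose that $Y(x,1)=Y$ for $x\in X$ and $Y(x,2)=Y$ for $x\in U$. Suppose also that the sets $Y(x,2)$, $x\in X\setminus U$, are nonempty and lie in one hyperplane. Then $P$ is SSF-preserving if and only if every facet of $\operatorname{conv}(X)$ meets $U$.*

*Proof* By Lemma 1, all facets of $P^2$ are preserved, and a facet $F$ of $P^1$ is preserved exactly when $X_F$ meets $U$. We have $P^1=\operatorname{conv}(X)\times\operatorname{conv}(Y)$, and facets coming from the second factor have $X_F=X$. □

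We next introduce first-stage sets for which the facets missing $U$ can be described.

**Definition 3** Let $I$ be a finite set of *items* and $N=\{1,\dots,r\}$ a disjoint set of *switches*. A family $X$ of subsets of $I\cup N$ is a *switch system* if it is closed under taking subsets, contains all singletons, and has $\{1,2\}$ as its only member with more than one switch.

Let $X_0$ consist of the members of $X$ with no switch, and let $X_j=\{Z\subseteq I\mid Z\cup\{j\}\in X\}$ for $j\in N$. For $c\in\mathbb R^I$, let $\operatorname{opt}_j(c)=\max\{c(Z)\mid Z\in X_j\}$, and let $O_j(c)$ be the family of maximizers. A nonzero $c\geq0$ is *rigid* if every $c'\in\mathbb R^I$ that is constant on each of $O_1(c),\dots,O_r(c)$ is a multiple of $c$.

Rigidity does not refer to $X_0$, so we can place a hard optimization problem there. The following lemma adapts the usual description of the faces of a Cayley embedding [6].

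**Lemma 3** *Let $X$ be a switch system, and let $X_0\subseteq U\subseteq X$ with $\{1,2\}\notin U$. Suppose that $U$ meets every facet of $\operatorname{conv}(X)$ whose item coefficients are all zero. Then some facet misses $U$ if and only if there is a rigid $c$ such that*

(a) *$Z\cup\{j\}\notin U$ for all $j\in N$ and $Z\in O_j(c)$, and*

(b) *$\operatorname{opt}_0(c)<\operatorname{opt}_1(c)+\operatorname{opt}_2(c)$.*

*Proof* The $r+1$ nonempty switch patterns $\{1\},\dots,\{r\},\{1,2\}$ are affinely independent in $\mathbb R^N$.

Let $c(Z)+\gamma(J)\le\tau$, for $Z\subseteq I$ and $J\subseteq N$, define a facet that misses $U$. Then $c\ne0$. If $c_i<0$, no tight set contains $i$, so the facet is $x_i\ge0$ and contains $\varnothing\in U$. Hence $c\ge0$.

No tight set has the empty pattern. Each nonempty pattern occurs, since otherwise the tight sets would satisfy a nontrivial equation in the switches alone. Thus $\gamma_j=\tau-\operatorname{opt}_j(c)$ and $\gamma_1+\gamma_2=\tau$, which gives $\tau=\operatorname{opt}_1(c)+\operatorname{opt}_2(c)$. The tight sets are $\{1,2\}$ and the sets $Z\cup\{j\}$ with $Z\in O_j(c)$. This proves (a) and (b). If $c'$ is constant on each $O_j(c)$, $j\in N$, then on the tight sets it agrees with an affine function of the pattern. The resulting equation must be a multiple of the facet equation, so $c$ is rigid.

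Conversely, given $c$, define $\tau$ and $\gamma$ by these formulas. By (b), the inequality is valid and has the tight sets just listed. By (a), they miss $U$. By rigidity, the item part of any equation that they satisfy is a multiple of $c$. Subtracting that multiple of our equation leaves an equation in the switches that holds at all $r+1$ patterns, and is therefore trivial. Hence the inequality defines a facet. □

We can now prove the main result. As in [2,3], additive identities among the weights are used to fix the coefficients of a facet. Here they must leave exactly $2^p$ possibilities, one for each assignment of $p$ universally quantified variables.

**Theorem 1** *Deciding whether $P$ is SSF-preserving is $\Pi_2^p$-complete. This holds even for the stochastic knapsack problems*

$$
ax\le b,\qquad ax+2y^1\le b+2,\qquad ax+2y^2\le b,\qquad x\in\{0,1\}^{n_1},\quad y^1,y^2\in\{0,1\},\tag{2}
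$$

*where $b\geq2$ and $1\le a_i\le b$ are integers.*

*Proof* Membership is Proposition 1. By Lemma 2, (2) is SSF-preserving if and only if every facet of $\operatorname{conv}(X)$ meets $U=\{x\in X\mid ax\le b-2\}$.

We reduce from the following $\Pi_2^p$-complete problem [1]. Given positive integers $u_1,\dots,u_q,t$ and $2\le p\le q$, does every $\sigma\in\{0,1\}^p$ extend to a solution $\sigma'\in\{0,1\}^q$ of

$$\textstyle\sum_{i=1}^q u_i\sigma'_i=t\,?\tag{3}$$

Its hardness also follows by applying the textbook reduction from 3SAT to subset sum to a $\forall\exists$ formula [14], listing first the numbers of the positive universal literals.

**Items.** Put

$$B=7+2t+\textstyle\sum_i u_i,\qquad \Gamma=B+\dots+B^p,\qquad g=8p,\qquad k=q+3.$$

Let $D$ be the least power of two with $D\ge 8gB^{p+2}$, and let $L=4^{2k+1}D$. Every item weighs $L$ plus a nonnegative *offset*. The *core* items have offset $g\cdot\text{code}+\text{excess}$, as follows.

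| Core item | Copies | Code | Excess |
|---|---|---|---|
| pad | $2k$ | $0$ | $0$ |
| selector $i$, for $i\le p$ | 2 | $B^i$ | $1$ |
| number $i$, for $i\le p$ | 1 | $2B^i+u_i$ | $2$ |
| number $i$, for $i>p$ | 1 | $u_i$ | $0$ |
| anchor | 1 | $B^{p+1}+\Gamma+t$ | $0$ |
| double anchor | 1 | $2B^{p+1}+\Gamma+t$ | $-2p$ |

The codes of all core items add in base $B$ without carries, and their offsets total less than $D/8$. Moreover,

$$\text{no two nonzero codes differ by }B^j\text{ with }1\le j\le p.\tag{4}$$

Indeed, two such codes would agree in digits $0$ and $p+1$, and their digit sums over positions $1,\dots,p$ would differ by one. Digit $p+1$ identifies each anchor. For the other nonzero codes, this digit sum is $1$ if digit $0$ vanishes, and is $0$ or $2$ otherwise.

Let $\Lambda$ consist of the offsets of the core items other than selectors, together with $gB^i$ and $gB^i+2$ for $i\le p$. Let $E$ consist of $0$, the powers $2,4,\dots,D$, and the partial sums of the binary expansions of the members of $\Lambda$. Then $\Lambda\subseteq E\subseteq[0,D/2]\cup\{D\}$. All members of $E$ are even, and each one larger than $2$ is a sum of two smaller members.

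Add two *auxiliary* items for each offset

$$3D+\lambda\ \ (\lambda\in\Lambda),\qquad 6D+\eta\ \ (\eta\in E),\qquad D,2D,4D,\dots,L.\tag{5}$$

Selectors are the only items of odd weight.

**Switches.** Put

$$R_1=kL+g(B^{p+1}+2\Gamma+t),\qquad R_2=kL+g(B^{p+1}+\Gamma+t),$$

and let $\rho_1=R_1+p$, $\rho_2=R_2$ and $b=\rho_1+\rho_2$. Let $\rho_3,\dots,\rho_r$ be the *test capacities* $2L+\delta$, where $\delta$ ranges over

$$
\begin{gathered}
0,\qquad 7D,\qquad 2D,4D,8D,\dots,L,\qquad 12D+\eta\ \ (\eta\in E),\\
3D+\lambda\ \text{ and }\ 9D+\lambda\ \ (\lambda\in\Lambda),\qquad 3D+gB^i+1\ \ (i\le p).
\end{gathered}
$$

Switch $j$ has weight $b-\rho_j$. This defines $a$ and $b$ in polynomial time.

Test capacities are at most $3L<\min\{\rho_1,\rho_2\}$. Hence $X$ is a switch system, with $X_j=\{Z\subseteq I\mid a(Z)\le\rho_j\}$. Condition (a) says that every set in $O_j(c)$ has weight $\rho_j$ or $\rho_j-1$.

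Write $\kappa_i=2L+3D+gB^i+1$. Both $\kappa_i$ and $\kappa_i+1$ are test capacities. An *$i$-pair* consists of a selector $i$ and an item of offset $3D$, so its weight is $\kappa_i$. By (5), for every test capacity $\rho$, some two items that are not selectors have total weight $2\lfloor\rho/2\rfloor$.

**Claim 1.** *Let $R\in\{R_1,R_2,R_1+R_2\}$, and let $Z\subseteq I$ satisfy $R-2p\le a(Z)\le R+p$. Apart from pads, the core items of $Z$ are as follows.*

- *For $R=R_1$: the anchor and one selector $i$ for each $i\le p$. Then $a(Z)=\rho_1$.*
- *For $R=R_2$: the anchor. Then $a(Z)=\rho_2$.*
- *For $R=R_1+R_2$: the double anchor, the number items of a solution $\sigma'$ of (3), and both selectors $i$ for each $i\le p$ with $\sigma'_i=0$. Then $a(Z)=b-p$.*

*Conversely, pads complete each listed collection to a set of the stated weight.*

The set $Z$ has at most $2k$ items, and $a(Z)\bmod L$ lies in $(0,D)$. Suppose that $Z$ contains an item from the first two families in (5). Its offsets from the third family are then at most $2k-1$ powers of two. Their sum has at most $2k-1$ binary ones, so modulo $L$ it is at most $L-L/2^{2k-1}$. The remaining offsets total between $3D$ and $14kD<L/2^{2k-1}$. Hence $a(Z)\bmod L\geq3D$, a contradiction.

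It follows that the core offsets of $Z$ sum to $a(Z)\bmod D$. Their total excess lies in $[-2p,4p]$, and $g>6p$. So their codes sum to $(R\bmod D)/g$, and their total excess is $a(Z)-R$. Reading digit $p+1$, then digits $1,\dots,p$, then digit $0$ gives the list. For the converse, add pads until there are $k$, $k$ or $2k$ items, respectively. This proves Claim 1.

Since $p\ge2$, Claim 1 gives $X_0\subseteq U$. Clearly $\{1,2\}\notin U$. A facet with zero item coefficients is tight at some pattern other than $\{1,2\}$, and that pattern belongs to $U$. Thus Lemma 3 applies.

Let $\bar a$ be obtained from $a$ by adding one to the weight of each selector.

**Claim 2.** *Let $\rho$ be a test capacity. If $Z\subseteq I$ contains a selector $i$, $a(Z)\le\rho$ and $\bar a(Z)\ge\rho-1$, then $Z$ is an $i$-pair and $\rho\in\{\kappa_i,\kappa_i+1\}$.*

Such a set has exactly two items. Let $e$ be the offset of the other one, and write $\rho=2L+\delta$. Then

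$$0\le\delta-(gB^i+1+e)\le3.$$

Every offset has remainder at most $D/2$ modulo $D$, and $gB^i+1<D/8$. Hence $\delta$ is not a multiple of $D$, and $\lfloor\delta/D\rfloor=\lfloor e/D\rfloor$. The left side is $3$, $9$ or $12$. The right side is $0$, $3$, $6$, $7$ or a power of two. So both are $3$.

Now $e-3D$ and $\delta-3D$ each equal $g$ times a code plus a number in $[-2p,2]$. Since $g>2p+6$, the second code exceeds the first by $B^i$. By (4), the first code is $0$. Therefore $e=3D$ and $\delta-3D\in\{gB^i+1,gB^i+2\}$. This proves Claim 2.

For $\sigma\in\{0,1\}^p$, define $c^\sigma\in\mathbb R^I$ from $a$ by adding $1-2\sigma_i$ to the weight of both selectors $i$, for each $i\le p$.

**Claim 3.** *The rigid vectors satisfying* (a) *are exactly the positive multiples of the vectors $c^\sigma$.*

Let $c$ be rigid and satisfy (a). It suffices to find $\sigma$ such that $c^\sigma$ is constant on each $O_j(c)$, $j\in N$. For $j=1,2$, Claim 1 shows that every $\sigma$ works. Every $\sigma$ also works at a test capacity $\rho$ other than the $\kappa_i$ and $\kappa_i+1$. There $\rho$ is even and, by Claim 2, optimal sets contain no selector, so they have weight exactly $\rho$.

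At $\kappa_i$, an optimal set is an $i$-pair or a selector-free set of weight $\kappa_i-1$. At $\kappa_i+1$, it is an $i$-pair or a selector-free set of weight $\kappa_i+1$. There are two cases.

- Only one kind of set is optimal at $\kappa_i$. Then $\sigma_i=0$ works for both capacities.
- Both kinds are optimal at $\kappa_i$. Then some set of weight $\kappa_i-1$ has $c$-value at least that of every $i$-pair. By (a), this set is not optimal at $\kappa_i+1$, so no $i$-pair is. Hence $\sigma_i=1$ works for both capacities.

Conversely, fix $\sigma$, and let $z$ be its number of zeros. We have $c^\sigma(Z)\le a(Z)+2p$ for every $Z$. So the optimal sets for switches 1 and 2 are those of Claim 1, and

$$\operatorname{opt}_1(c^\sigma)=R_1+2z,\qquad \operatorname{opt}_2(c^\sigma)=R_2.\tag{6}$$

At a test capacity $\rho$ the optimum is at least $\rho-1$. Since $c^\sigma\le\bar a$, Claim 2 shows that an optimal set is either selector-free, or an $i$-pair with $\rho\in\{\kappa_i,\kappa_i+1\}$. This proves (a). It also shows that, for even $\rho$, every selector-free set of weight $\rho$ is optimal.

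To prove rigidity, let $c'$ be constant on each $O_j(c^\sigma)$, $j\in N$. Every item other than a selector fills some even test capacity exactly, together with an item of a different offset. Exchanging items of equal offset shows that $c'$ has the form $\nu+f(\text{offset})$ on these items, with $f(0)=0$.

Each identity below compares two pairs that fill the same test capacity. It therefore remains true when $f$ is applied to its four terms.

$$
\begin{aligned}
&(6D+\eta)+(6D+\eta')=(6D+\eta+\eta')+6D &&(\eta,\eta',\eta+\eta'\in E),\\
&D+6D=0+7D,\qquad 2^iD+2^iD=0+2^{i+1}D &&(D\le2^iD<L),\\
&D+2D=0+3D,\qquad 3D+4D=0+7D,\\
&(3D+\lambda)+6D=3D+(6D+\lambda) &&(\lambda\in\Lambda),\\
&\lambda+3D=0+(3D+\lambda) &&(\lambda\text{ an even core offset}).
\end{aligned}
$$

By induction on $\eta$, the first line gives a number $\mu$ with $f(6D+\eta)-f(6D)=\mu\eta$ on $E$. The remaining lines, in order, give $f(e)=\mu e$ for every even offset $e$. At capacity $2L$, an item of offset $L$ ties with two pads, so $\nu=\mu L$.

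Finally, every $i$-pair is optimal together with a selector-free set: at $\kappa_i+1$ if $\sigma_i=0$, and at $\kappa_i$ if $\sigma_i=1$. Hence $c'=\mu c^\sigma$. This proves Claim 3.

**Correctness.** By Lemma 3, Claim 3 and (6), some facet misses $U$ if and only if some $\sigma$ satisfies

$$\operatorname{opt}_0(c^\sigma)<R_1+R_2+2z.\tag{7}$$

Sets of weight below $R_1+R_2-2p$ have value below $R_1+R_2$. By Claim 1, the other sets in $X_0$ correspond to the solutions $\sigma'$ of (3), and have value

$$R_1+R_2+2\sum_{i\le p:\ \sigma'_i=0}(1-2\sigma_i)=R_1+R_2+2z-2\,|\{i\le p\mid\sigma'_i\ne\sigma_i\}|.$$

Thus (7) holds exactly when $\sigma$ has no extension. Therefore (2) is SSF-preserving if and only if every $\sigma$ extends to a solution of (3). □

## 3 Implications and Extensions of Theorem 1

A property that can be verified in polynomial time, using a polynomial-size certificate and an NP oracle, belongs to $\Sigma_2^p$. This gives a limit on sufficient conditions.

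**Corollary 1** *Unless $\Sigma_2^p=\Pi_2^p$, every sufficient condition for SSF preservation that can be verified in this way misses infinitely many SSF-preserving instances of (2).*

In (2) we have $P=P^2\times[0,1]$, so the theorem also has a deterministic form.

**Corollary 2** *It is $\Pi_2^p$-complete to decide whether all facet-defining inequalities of a 0-1 knapsack polytope remain facet-defining when one item of weight 2 is added.*

*Remark 2* The weight 2 is the smallest possible for integer data, unless the polynomial hierarchy collapses. With weight 1, a facet is lost exactly when $ax=b$ has $n_1$ affinely independent 0-1 solutions. Preservation is then in coNP.

### 3.1 Limits for Complete Recourse

Corollary 5 of [8] proves preservation under complete recourse if each scenario has some $\hat x\in\mathbb R^{n_1}$ with $T^\omega\hat x<h^\omega$. This extra condition can be dropped in three cases.

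**Proposition 2** *Suppose that the recourse is complete and $P$ is full-dimensional. If $l_2=0$, $m_2=1$ or $n_2=1$, then $P$ is SSF-preserving.*

The smallest pure integer case that remains is already as hard as the general problem.

**Corollary 3** *SSF preservation is $\Pi_2^p$-complete for complete recourse with $m_2=n_2=l_2=2$ and two scenarios that differ in one right-hand side entry.*

*Proof* Keep the first stage of (2), and use the recourse constraints

$$0\le ax+(b+1)(y_1^\omega-y_2^\omega)\le d^\omega,\qquad y^\omega\in\mathbb Z_+^2,$$

with $d^1=2b+1$ and $d^2=2b-1$. The recourse is complete because $d^\omega\ge b+1$. For $x\in X$, the difference $y_1^\omega-y_2^\omega$ can only be $0$ or $1$. The value $0$ is always feasible. The value $1$ is always feasible in scenario 1, and is feasible in scenario 2 exactly when $ax\le b-2$. So Lemma 2 applies with the same $U$ as in Theorem 1. □

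### 3.2 Limits for Relatively Complete Recourse

Theorem 1 uses large weights and an integer recourse variable. Neither is needed if we allow more rows. For a graph $G=(V,\mathcal E)$ and $N\subseteq V$, consider the stochastic stable set problem

$$
\begin{aligned}
&x\in\{0,1\}^V,\qquad x_i+x_j\le1\quad(ij\in\mathcal E),\\
&0\le y^1,y^2\le1,\qquad x_j+y^1\le2,\quad x_j+y^2\le1\quad(j\in N).
\end{aligned}\tag{8}
$$

This problem has TU recourse.

**Theorem 2** *SSF preservation is $\Pi_2^p$-complete for (8), whether the recourse variable is continuous or integer.*

Corollary 9 of [8] proves preservation for relatively complete continuous recourse with $n_1>1$, provided that $h^\omega<T^\omega x$ for all $\omega$ and all nonzero $x\in X$. Problem (8) satisfies the weak form of this inequality. With integer recourse, adding $1/2$ to the upper bounds in the second line of (8) makes the inequality strict without changing $S$. Hence relaxing either strictness or continuity leads to the full complexity.

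**Corollary 4** *SSF preservation is $\Pi_2^p$-complete for TU recourse with $n_2=1$ in each of the following cases:*

1. *the recourse is continuous and $h^\omega\le T^\omega x$ for all $x\in X$ and $\omega\in\Omega$;*
2. *the recourse is integer and $h^\omega<T^\omega x$ for all $x\in X$ and $\omega\in\Omega$.*

### 3.3 Limits for Distribution-Free Conditions

Simple and slack recourse guarantee preservation whichever scenarios occur. One may ask which other structures do so. Define a *model* to be a first-stage set $X$ together with data $T(\xi),W(\xi),h(\xi)$ whose entries are integer polynomials in one variable $\xi$. Each finite nonempty $\Omega\subset\mathbb Z_+$ then gives an SMIP. Call the model *universally preserving* if all these SMIPs are SSF-preserving.

**Theorem 3** *It is undecidable whether a model is universally preserving. This holds even if $X=\mathbb Z_+^2$, $T$ is constant, the recourse is pure integer and complete, and $P$ is full-dimensional for every $\Omega$. It also holds if only sets with $|\Omega|=2$ are considered.*

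## 4 Conclusion

The conditions of [8] can be improved for complete recourse that is continuous or has a single row or variable. Unless the polynomial hierarchy collapses, they cannot be extended to a characterization that is checkable in polynomial time with a mixed-integer programming oracle. For polynomial models and all finite scenario sets, no algorithmic characterization exists. Our $\Pi_2^p$-hardness proofs use a growing number of first-stage variables, and we leave open the exact complexity when that number is fixed.

## References

1. Berman, P., Karpinski, M., Larmore, L.L., Plandowski, W., Rytter, W.: On the complexity of pattern matching for highly compressed two-dimensional texts. Journal of Computer and System Sciences **65**(2), 332–350 (2002)
2. Chen, R., Zhu, H.: The complexity of recognizing facets for the knapsack polytope. arXiv:2211.03311 (2022)
3. Chen, W.K., Dai, Y.H.: On the complexity of sequentially lifting cover inequalities for the knapsack polytope. arXiv:1811.10010 (2018)
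4. Conforti, M., Cornuéjols, G., Zambelli, G.: Integer Programming. Springer (2014)
5. Hartvigsen, D., Zemel, E.: The complexity of lifted inequalities for the knapsack problem. Discrete Applied Mathematics **39**(2), 113–123 (1992)
6. Huber, B., Rambau, J., Santos, F.: The Cayley trick, lifting subdivisions and the Bohne–Dress theorem on zonotopal tilings. Journal of the European Mathematical Society **2**(2), 179–198 (2000)
7. Jones, J.P.: Universal Diophantine equation. Journal of Symbolic Logic **47**(3), 549–571 (1982)
8. Karagoz, A., Mildebrath, D., Schaefer, A.J.: Single-scenario facet preservation for stochastic mixed-integer programs. Optimization Online (2024)
9. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum (1972)
10. Matiyasevich, Y.V.: Hilbert's Tenth Problem. MIT Press (1993)
11. Mildebrath, D., Gonzalez, V., Hemmati, M., Schaefer, A.J.: Relating single-scenario facets to the convex hull of the extensive form of a stochastic single-node flow polytope. Operations Research Letters **48**(3), 342–349 (2020)
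12. Papadimitriou, C.H., Wolfe, D.: The complexity of facets resolved. Journal of Computer and System Sciences **37**(1), 2–13 (1988)
13. Papadimitriou, C.H., Yannakakis, M.: The complexity of facets (and some facets of complexity). Journal of Computer and System Sciences **28**(2), 244–259 (1984)
14. Stockmeyer, L.J.: The polynomial-time hierarchy. Theoretical Computer Science **3**(1), 1–22 (1976)

## 5 Appendix

### Proof of Proposition 1

The convex hull of a rational mixed-integer set is generated by points of the set and integer rays, all of size polynomial in the defining system [4, Section 4.8]. Consequently, every face is affinely spanned by polynomial-size points of the set. Likewise, every invalid inequality of polynomial size is violated by a polynomial-size point.

Quantify universally over $\omega$, over $n_1+n_2$ affinely independent polynomial-size points of $S^\omega$, and over the two inequalities defined by their hyperplane. Then $P$ is SSF-preserving if and only if, for every such choice, one of the following exists with polynomial size:

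- a point of $S^\omega$ that violates the inequality;
- $n_1+|\Omega|n_2$ affinely independent points of $S$ at which it is tight.

All checks take polynomial time. □

### Example 1

Theorem 1 of [8] states that a valid single-scenario inequality defines a facet of $P$ if and only if two conditions hold. It must define a facet of $\operatorname{proj}_{(x,y^\omega)}(P)$, and its face must have a full-dimensional projection onto the recourse variables of the other scenarios.

Take $x\in\{0,1\}^2$, $0\le y^1\le1$ and $x_2\le y^2\le x_1+x_2$. Then $P\subset\mathbb R^4$ is full-dimensional, and $x_1\ge0$ defines a facet of $\operatorname{proj}_{(x,y^1)}(P)=[0,1]^3$. On the corresponding face of $P$, the variable $y^2$ ranges over $[0,1]$, so both conditions hold. However, this face satisfies $x_1=0$ and $y^2=x_2$, so it is not a facet.

### Proof of Proposition 2

By Lemma 1, it suffices to show that $Y(x,\omega)$ is full-dimensional for all $x\in X$ and $\omega\in\Omega$. If $T^\omega=0$, this set does not depend on $x$, and it is full-dimensional because $P^\omega$ is.

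Let $l_2=0$. The polyhedron $\{(x,y)\mid T^\omega x+W^\omega y\ge h^\omega,\ y\ge0\}$ has an interior point $(x^0,y^0)$. Choose $y'\in Y(2x-x^0,\omega)$. The midpoint $(x,(y^0+y')/2)$ is also interior, which proves the claim.

Let $m_2=1$. If $W^\omega$ has a positive entry, take a point at which the corresponding variable is a sufficiently large integer. This point is feasible and remains so after adding any unit vector. If $W^\omega\le0$, complete recourse forces $T^\omega=0$.

Let $n_2=1$. If $W^\omega\ge0$, the nonempty set $Y(x,\omega)$ is closed under adding $1$. Otherwise some row has a negative recourse coefficient. Complete recourse forces that row of $T^\omega$ to vanish, so $y$ is bounded independently of $x$. Complete recourse then forces $T^\omega=0$. □

### Proof of Theorem 2

Lemma 2 applies to (8), with $U$ the family of stable sets that avoid $N$. We reduce from the $\Pi_2^p$-complete problem of deciding $\forall s\,\exists s'\,\varphi(s,s')$ for a 3-CNF formula $\varphi$ [14]. Add a new existential variable $d$ to every clause, and then add the unit clause $\neg d$. For each $s$, this does not change satisfiability.

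**Items.** We start from a standard satisfiability graph (cf. [9]). Each variable gives a clique on its two literals, and each clause gives a clique on its literal occurrences. Each occurrence is joined to the opposite literal in the variable clique. Call these cliques *groups*. Order them as $Q_1,\dots,Q_m$, with the unit clause first and the variable $d$ last.

The *pieces* of a universal variable's group are its two single vertices. Every other group is one piece. Add *links* $w_1,\dots,w_{m-1}$, adjacent to one another and to all group vertices. Add two vertices $o_1,o_2$ with no neighbors so far. All these vertices form $I$.

**Switches.** Each switch has a *zone* in $I$ and is adjacent to exactly those items outside its zone. All pairs of switches except $\{1,2\}$ are adjacent. The switches are as follows.

- Switch 1 has as its zone $o_1$ and all variable groups.
- Switch 2 has as its zone $o_2$ and all clause groups.
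- For each $i<m$ and each piece $K$ of $Q_i$ or $Q_{i+1}$, one switch has zone $K\cup\{w_i\}$.
- For each vertex $v$ of a universal variable's group, one switch has zone $\{v\}$.

The stable sets form a switch system with $U=X_0$, so (a) holds for every $c$.

Suppose that $\gamma(J)\le\tau$ defines a facet that has zero item coefficients and misses $U$. Then $\tau>0$. Some tight set contains $o_1$, and its pattern must be $\{1\}$, so $\gamma_1=\tau$. Similarly $\gamma_2=\tau$, and then $\{1,2\}$ violates the inequality. Thus Lemma 3 applies.

Each zone induces a disjoint union of cliques, which we call *cells*. For $c\ge0$, a vector $c'$ is constant on each $O_j(c)$, $j\in N$, if and only if

$(*)$ on every cell, $c'$ is constant on the vertices that maximize $c$, and $c'$ vanishes on the cell if $c$ does.

**A lost facet gives an $s$ with no extension.** Let $c$ be rigid and satisfy (b). The indicator vector of its support $C$ satisfies $(*)$, so we may assume that $c$ is this indicator vector. We make three observations.

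- Neither $o_j$ lies in $C$. Otherwise its unit vector satisfies $(*)$, so $C=\{o_j\}$ and (b) fails.
- A piece that meets $C$ lies in $C$. Otherwise the unit vector of a missing vertex satisfies $(*)$, because every cell containing that vertex contains the piece.
- If $C$ misses $Q_i$, it does not meet groups on both sides of $Q_i$. Indeed, the restriction of $c$ to $Q_1,w_1,\dots,Q_{i-1},w_{i-1}$ equals $c$ or $0$ on each cell. It therefore satisfies $(*)$ and is a multiple of $c$.

Now $\operatorname{opt}_1(c)+\operatorname{opt}_2(c)$ is the number of groups that $C$ meets. By (b), no stable subset of $C$ meets all these groups.

Suppose that $C$ misses $Q_1$ or $Q_m$. In each clause group other than $Q_1$ that $C$ meets, choose the occurrence of $d$. Choose the literal $d$ if $C$ meets $Q_m$, and choose any vertex of $C$ in each remaining group that $C$ meets. This set is stable, a contradiction.

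Hence $C$ meets every group. Choose an assignment $s$ whose true literals lie in $C$. A satisfying extension of $s$ would give a stable subset of $C$ meeting all groups, so none exists.

**An $s$ with no extension gives a lost facet.** Obtain $C$ from $I$ by deleting $o_1$, $o_2$ and the false literals in the groups of the universal variables. Let $c$ be its indicator vector. A vector satisfying $(*)$ vanishes outside $C$, because each deleted vertex is a cell. It is constant on $C$, because of the cells $K\cup\{w_i\}$. Thus $c$ is rigid.

A stable subset of $C$ that contains a link has size one. A stable subset of size $m$ with no link would give a satisfying extension of $s$. Hence $\operatorname{opt}_0(c)<m=\operatorname{opt}_1(c)+\operatorname{opt}_2(c)$, which is (b). □

### Proof of Theorem 3

It is undecidable whether a system of quadratic equations with integer coefficients has a solution $\alpha_1,\dots,\alpha_n\in\mathbb Z_+$ [10]. Put $\alpha_0=1$. After doubling, each equation sets an integer combination of the terms $\alpha_i^2$ and $2\alpha_i\alpha_j$, $i<j$, to zero.

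**Coding.** We read these terms from the digits of a square, a device used in universal Diophantine equations [7]. Let $e_i=3^i-1$, $K=2e_n+1$ and $C=2\xi^2+2$. For $z\in\mathbb Z^2$, let $d_{k,0},\dots,d_{k,K-1}$ be the base-$C$ digits of $z_k\bmod C^K$. Call $z$ *$\xi$-valid* if:

- $d_{1,0}=d_{2,0}=1$, $d_{1,e_i}\le\xi$ for $0\le i\le n$, and all other $d_{1,j}$ vanish;
- the equations hold with $d_{2,2e_i}$ in place of $\alpha_i^2$ and $d_{2,e_i+e_j}$ in place of $2\alpha_i\alpha_j$.

The sums $e_i+e_j$, $i\le j$, are distinct and less than $K$. Hence squaring $\sum_i\alpha_iC^{e_i}$ causes no carries when all $\alpha_i\le\xi$. It follows that if some $(\zeta,\zeta^2)$ is $\xi$-valid, then $\alpha_i=d_{1,e_i}$ solves the system. Conversely, a solution makes $(\zeta,\zeta^2)$ $\xi$-valid for $\xi=\max_{0\le i\le n}\alpha_i$ and $\zeta=C^K+\sum_i\alpha_iC^{e_i}\ge2$.

**The model.** Write validity as $\ell_i(d)\le0$ for all $i$, where the $\ell_i$ are affine in $(d,\xi)$ with integer coefficients. Let $\Sigma_\xi(x)$ be the following system in integer variables $(z,d,r,\varepsilon)$:

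$$
\begin{gathered}
3z_k\le x_k\le3z_k+3,\qquad z_k=\sum_{j<K}d_{k,j}C^j+C^Kr_k,\qquad0\le d_{k,j}\le C-1,\\
0\le\varepsilon_i\le1,\qquad \ell_i(d)\ge1-M_0(1-\varepsilon_i),\qquad\sum_i\varepsilon_i\ge1.
\end{gathered}
$$

Here $M_0(\xi)$ is an integer polynomial that bounds every $1-\ell_i(d)$ over the range of the digits. The system is feasible exactly when some $z$ with $3z_k\le x_k\le3z_k+3$, $k=1,2$, is not $\xi$-valid. In particular, it is feasible if some $x_k$ is a multiple of 3, since two consecutive values of $z_k$ cannot both have last digit 1.

Write the equations as pairs of inequalities and the free variables as differences, obtaining a nonnegative integer vector $w$. Add a binary variable $u$, and relax every inequality of $\Sigma_\xi(x)$ by $3M(1-u)$. Here $M(\xi)$ is an integer polynomial that exceeds the absolute value of every coefficient for all $\xi\ge0$. Finally, add $v\in\mathbb Z_+$ and the nine linear inequalities expressing

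$$v\ge f(x_1-3\xi)+f(x_2-3\xi^2),\qquad f(s)=\max\{0,\,1-s,\,s-2\}.$$

The recourse vector is $(v,u,w)$, and $X=\mathbb Z_+^2$.

For any real $x$, take $z_k=\lfloor x_k/3\rfloor$, the corresponding $d$ and $r$, and $\varepsilon=0$. Only the last inequality of $\Sigma_\xi(x)$ fails, and it fails by one. So with $u=0$, this $w$ is feasible and remains so after adding any unit vector. Thus the recourse is complete.

The set $Y(x,\xi)$ is full-dimensional if $\Sigma_\xi(x)$ is feasible, and lies in $\{u=0\}$ otherwise. Taking $x=0$ shows that $P$ is always full-dimensional.

Put $H_\zeta=\{3\zeta+1,3\zeta+2\}\times\{3\zeta^2+1,3\zeta^2+2\}$. For $x\in H_\zeta$, the system $\Sigma_\xi(x)$ is infeasible exactly when $(\zeta,\zeta^2)$ is $\xi$-valid.

**The unsolvable case.** Take any $\Omega$, any $\zeta\in\Omega$, a facet $F$ of $P^\zeta$, and a point of $F\cap S^\zeta$ with first-stage part $x$. If $x\in H_\zeta$, or some $x_k$ is a multiple of 3, then all sets $Y(x,\xi)$ are full-dimensional.

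Otherwise $3j<x_k<3j+3$ for some $k\in\{1,2\}$ and some $j\ne\zeta^k$. The constraints on $(u,w)$ compare $x_k$ only with multiples of 3, and $f(x_k-3\zeta^k)$ is affine on $[3j,3j+3]$. Move $x_k$ to either endpoint, and change $v$ by the change in $f$. This gives two points of $S^\zeta$ with the original point strictly between them. Both lie in $F$, and each has a first-stage coordinate divisible by 3.

In all cases, Lemma 1 shows that $F$ is preserved.

**The solvable case.** Choose $\zeta\ge2$ and $\xi$ such that $(\zeta,\zeta^2)$ is $\xi$-valid. This pair is not $\zeta$-valid, because the last digit of $\zeta$ in base $2\zeta^2+2$ is $\zeta\ne1$. In particular, $\xi\ne\zeta$.

The points of $S^\zeta$ with $v=0$ have exactly the first-stage parts $H_\zeta$. This set is full-dimensional, and over each of its points $(u,w)$ ranges over a full-dimensional set. Hence $v\ge0$ defines a facet of $P^\zeta$.

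For every $x\in H_\zeta$ we have $Y(x,\xi)\subseteq\{u=0\}$. By Lemma 1, this facet is not preserved for $\Omega=\{\zeta,\xi\}$. □
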